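# The Price of Correlated Noise in Bilinear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilinear matching bandits in which the $M$ rewards of a round may be dependent. Under a within-round martingale condition, Cho and Oh proved a regret bound with leading term $\widetilde O(\sigma d_2\sqrt{d_1MT})$. Without that condition their bound grows by a factor $\sqrt M$, and they left open whether the larger bound is sharp in the dimensions. We show that it is not. For $d_2\ge2$, $N\ge M2^{d_2-1}$ items, and horizons above an explicit polynomial threshold, the minimax expected regret under arbitrary within-round dependence is

$$\Theta\Big(\sigma\sqrt{d_1d_2\,M(M+d_2)\,T\log T}\Big),$$

up to numerical constants. In this regime the martingale condition can be dropped at constant-factor cost exactly when $M=O(d_2)$.

More generally, suppose that correlation is confined to known clusters of $g$ users and that the noise covariance has norm at most $\kappa\sigma^2$. In the same regime, dependence multiplies the minimax regret by $\Theta(\sqrt{\min\{\kappa,1+g/d_2\}})$. Algorithms that give identical users identical items pay the full factor $\sqrt\kappa$.

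## 1 Introduction

Users who are served at the same time often share a shock, such as the weather or a news story. Their feedback is then correlated, and $M$ observations may be worth much less than $M$ independent samples. We ask what this costs in the *bilinear matching bandit* of Cho and Oh [3]. In each round a learner matches $M$ users, with contexts in $\mathbb R^{d_1}$, to distinct items, with contexts in $\mathbb R^{d_2}$. It sees a noisy bilinear reward for every matched pair.

The HybridRRD algorithm of [3] has leading regret $\widetilde O(\sigma d_2\sqrt{d_1MT})$ when the noises within a round form a martingale difference sequence. Appendix D of [3] considers noises that are only marginally sub-Gaussian. The upper bound becomes $\widetilde O(\sigma Md_2\sqrt{d_1T})$, and a lower bound $\Omega(\sigma M\sqrt T)$ is proved for $d_1=d_2=1$. Remark 20 there leaves open a lower bound of order $\sigma Md_2\sqrt{d_1T}$.

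Such a bound would combine two difficulties: a rich item set, which costs a factor $\sqrt{d_2}$, and dependent noise, which costs a factor $\sqrt M$. We show that these costs add instead of multiplying. Noise with bounded variances can mask $M$ measurements of one direction, but it cannot mask many directions equally well. When the item set is rich enough to make the decision hard, it also lets the learner measure many directions at once.

The obstacle is the matching constraint. Users cannot explore independently, because moving one user may displace a long chain of others. A Birkhoff decomposition controls edge marginals, whereas information under dependent noise is a property of the whole matching. We prove that a single assignment problem, with bonuses on $O(M)$ sampled edges, produces a matching that is both valuable and diverse.

Our results are the following.

- **Lower bound.** For clusters of size $g$ and covariance norm at most $\kappa\sigma^2$, every algorithm has worst-case regret
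$$\Omega\Big(\sigma d_2\sqrt{d_1MT\log T\cdot\min\{\kappa,\,1+g/d_2\}}\Big)$$
when $d_2\ge2$, $N\ge M2^{d_2-1}$ and $T$ is polynomially large. The case $g=\kappa=1$ shows that even the factor $\sqrt{\log T}$ in [3, Theorem 4] is necessary.
- **Matching upper bound.** An algorithm that knows the clusters and $\kappa$ attains this rate in expectation in the same regime. Its guarantee needs only second moments of the noise and extends to all $N\ge M$ and all horizons, with an additive term of the same order as in [3], up to logarithms. Under arbitrary dependence it improves the leading term of [3] by a factor of order $\sqrt{\min\{M,d_2\}}$.
- **Diversification is necessary.** In the same regime, algorithms that give identical users identical items pay $\kappa$ in place of $\min\{\kappa,1+g/d_2\}$. Hence the improvement does not extend to arbitrary combinatorial constraints.

## 2 Related Work

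**Contextual combinatorial semi-bandits.** Linear models are studied in [14, 17, 20], and [3] improves their dimension dependence for bilinear matchings. Qin and Zhang [13] allow dependent bounded rewards and general function classes. With $MN$ arms and a $d_1d_2$-dimensional class, their bound reads $\widetilde O(M\sqrt{Nd_1d_2T})$. Together, [3] and [13] give $\widetilde O(M\sqrt{qd_1d_2T})$ for $q=\min\{d_2,N\}$. We replace $M^2q$ under the root by $M(M+q)$. Takemura and Ito [16] randomize arm by arm to diversify an action, in order to handle clustered features.

**Dependence among arms.** For semi-bandits without contexts, Kveton et al. [9] give tight bounds under arbitrary dependence. Degenne and Perchet [5] interpolate between independence and full dependence. The saturation at $1+g/d_2$ found here comes from the parameter that users share.

**Lower bounds for linear contextual bandits.** Li, Wang and Zhou [11] showed that changing contexts force a factor $\sqrt{\log T}$. We adapt their idea of revealing the parameter scale by scale, and combine it with the sign-vector items of [3]. The new ingredient is the noise law. Jin [8] determines the dependence on the number of actions, up to logarithms, for one user and adaptive contexts.

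**Techniques.** The high-width branch and the ridge error recursion follow [3], which builds on [1]. Our per-round game is of the decision-estimation type [7], and its analysis begins with an information-ratio calculation [15]. Selecting well-conditioned columns by factorization goes back to [2]; see also [18]. The use of dual solutions of sampled linear programs appears in [4, 6].

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Also $\|v\|_A^2=v^\top Av$, and $A^\dagger$ is the pseudoinverse. The symbols $C,C_0,C_1$ denote numerical constants.

### 3.2 Problem Formulation

**Model.** In round $t\in[T]$ the learner sees $x_{t,1},\dots,x_{t,M}\in\mathbb R^{d_1}$ and $y_{t,1},\dots,y_{t,N}\in\mathbb R^{d_2}$, where $N\ge M$. These contexts may depend on the past. The learner picks an injection $\pi_t:[M]\to[N]$ and observes the vector $\mathbf r_t$ with entries

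$$x_{t,i}^\top\Theta^\star y_{t,\pi_t(i)}+\eta_{t,i},\qquad i\in[M].$$

**Linearization.** Put $p=d_1d_2$, $\theta^\star=\mathrm{vec}(\Theta^\star)$ and $z_{t,ij}=y_{t,j}\otimes x_{t,i}$. The features of one user span a space of dimension at most

$$q=\min\{d_2,N\}.$$

Let $Z_{t,\pi}\in\mathbb R^{p\times M}$ have columns $z_{t,i\pi(i)}$, and let $a_t(\pi)$ be their sum.

**Objective.** The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_\pi\,\langle\theta^\star,a_t(\pi)-a_t(\pi_t)\rangle.$$

**Matchings.** We identify $\pi$ with its set of edges $e=(i,\pi(i))$. For a score matrix $R$, put $R(\pi)=\sum_{e\in\pi}R_e$. Let $\mathcal M$ be the set of nonnegative $M\times N$ matrices with row sums one and column sums at most one. It is the convex hull of the matchings [3, Lemma 8].

### 3.3 Assumptions

**Assumption 1 (Boundedness).** We have $\|x_{t,i}\|\le L_x$, $\|y_{t,j}\|\le L_y$ and $\|\Theta^\star\|_F\le S$. Write $L=L_xL_y$ and $B=SL$.

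Partition the users into $M/g$ clusters of size $g$, and fix $\kappa\in[1,g]$. Let $\mathcal G_t$ contain everything determined before the rewards of round $t$, including $\pi_t$ and the learner's randomness so far.

**Assumption 2 (Clustered noise).** We have $\mathbb E[\eta_t\mid\mathcal G_t]=0$ and $\mathbb E[\eta_t\eta_t^\top\mid\mathcal G_t]=\sigma^2\Sigma_t$. The matrix $\Sigma_t$ is block diagonal along the clusters, has diagonal entries at most one, and satisfies $\Sigma_t\preceq\kappa I$.

The learner knows the clusters and the constants. It does not know $\Sigma_t$, which may depend on the history and on $\pi_t$. Let $\mathfrak R_T(g,\kappa)$ be the minimax expected regret under these assumptions.

**Remark 3 (The two conditions of Cho and Oh).** The martingale condition of [3] implies Assumption 2 with $g=\kappa=1$. Their marginal condition [3, (44)] is

$$\mathbb E[\exp(s\eta_{t,i})\mid\mathcal G_t]\le\exp(s^2\sigma^2/2)\quad\text{for all }s\in\mathbb R,\ i\in[M].\tag{1}$$

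It implies Assumption 2 with $g=\kappa=M$, since $\|\Sigma_t\|\le\operatorname{tr}\Sigma_t\le M$.

## 4 Algorithm

Our algorithm, HybridPolar, runs ridge regression with a weight *matrix* in each round. It chooses the matching and the weights together. We drop the round index when it is clear, and write $V\succeq\lambda I$ for the current design matrix.

**Probes.** A *probe* is a pair $(\pi,W)$ of one of the two kinds below. Its design increment and width are

$$H=Z_\pi WZ_\pi^\top,\qquad \omega=\operatorname{tr}(V^{-1}H).$$

A *plain probe* has $W=I/\kappa$.

A *polar probe* is specified by a nonnegative diagonal $g\times g$ matrix $\alpha_c$ of trace one for each cluster $c$. Let $Z_c$ hold the columns of $Z_\pi$ in cluster $c$, and take the reduced singular value decomposition

$$V^{-1/2}Z_c\alpha_c^{1/2}=\Phi_cD_c\Omega_c^\top,\qquad\gamma_c=\operatorname{tr}D_c.$$

The matrix $W$ is block diagonal, with blocks

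$$W_c=\gamma_c\,\alpha_c^{1/2}\Omega_cD_c^{-1}\Omega_c^\top\alpha_c^{1/2}.$$

We set $W_c=0$ if the decomposed matrix is zero.

For example, take $\alpha_c=I/g$. If the columns of $V^{-1/2}Z_c$ are orthogonal with equal positive norms, then $W_c=I$ and every observation counts fully. If they coincide, the whole cluster counts as one observation.

**Certificate.** Define

$$\Lambda(r)=\min\{\kappa r,\ g+r\},\qquad\Lambda_\star=C_1M\Lambda(q),$$

where $C_1\ge1$ is the constant of Lemma 5. A finite list of probes is *certified* if, for every $\|\theta\|\le S$ and every matching $\pi'$,

$$\operatorname*{avg}_{(\pi,W)\text{ in the list}}\Big[\langle\theta,a(\pi')-a(\pi)\rangle-\xi\|\theta-\theta_t\|_H^2\Big]\le\frac{\Lambda_\star}{2\xi}.\tag{2}$$

Lemma 10 constructs such a list in every round.

**Algorithm 1 (HybridPolar).** Given $\lambda,\xi>0$, set $V_1=\lambda I$ and $b_1=0$. In round $t$:

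1. Observe the contexts and set $\theta_t=V_t^{-1}b_t$.
2. Compute a certified list of probes.
3. If some listed probe $(\pi,W)$ has width $\omega>1$, set $(\pi_t,W_t)=(\pi,W/\omega)$. Call this a *high-width* round.
4. Otherwise draw $(\pi_t,W_t)$ uniformly from the list.
5. Play $\pi_t$. With $Z_t=Z_{t,\pi_t}$ and $H_t=Z_tW_tZ_t^\top$, set $V_{t+1}=V_t+H_t$ and $b_{t+1}=b_t+Z_tW_t\mathbf r_t$.

**Computational aspects.** Step 2 solves assignment problems and semidefinite programs of polynomial size. With exact solvers and the tuning of Theorem 4, the expected number of calls is polynomial in $M,N,p,T$ and $\sigma/B$ (Appendix B.3).

## 5 Regret Analysis

### 5.1 Regret Upper Bound

**Setup.** Let $K_T=p\log(4MT^3)$ and $A_T=B^2/T+2\sigma^2K_T$.

**Theorem 4 (Upper bound).** *Under Assumptions 1 and 2, Algorithm 1 with $\lambda=L^2/T$ and $\xi=\frac12\sqrt{\Lambda_\star T/A_T}$ satisfies*

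$$\mathbb E\,\mathrm{Reg}(T)\le C\sigma\sqrt{pM\Lambda(q)\,T\log(2MT)}+CBMp\log(2MT).$$

**Proof overview.** The weights are chosen so that a probe injects noise of expected size at most $\sigma^2\omega$ into the estimator, whatever $\Sigma_t$ is. The expected cumulative error $\sum_t\|\theta_t-\theta^\star\|_{H_t}^2$ is therefore $O(A_T)$, as it would be for independent noise. The certificate (2) converts this error into regret.

The main work is to show that certified lists exist. This reduces to replacing a fractional matching by an integral one whose features are spread over many directions. The nuclear norm measures this spread.

**Lemma 5 (Spread matching).** *Let $P\in\mathcal M$, $R\in\mathbb R^{M\times N}$ and $\xi>0$. Let $u_e,m_e\in\mathbb R^p$ be vectors on the edges such that, for every user $i$,*

$$\sum_jP_{ij}m_{ij}m_{ij}^\top\preceq I,\qquad\sum_jP_{ij}\|m_{ij}\|^2\le q.\tag{3}$$

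*Put $G=\sum_eP_e|\langle m_e,u_e\rangle|$. There are a matching $\pi$ and nonnegative diagonal matrices $\alpha_c$ of trace one such that*

$$R(\pi)+\xi\sum_c\big\|U_c\alpha_c^{1/2}\big\|_*^2\ \ge\ \langle R,P\rangle+\frac{\xi G^2}{C_1M(g+q)}.$$

*Here $U_c$ has columns $u_{i\pi(i)}$ for the users $i$ of cluster $c$.*

To prove the lemma, we sample $O(M)$ edges and discard a small fraction so that the rest are well conditioned. We give the survivors a bonus and solve one assignment problem. Its dual solution has at most $2M$ nonzero prices. By uniform convergence, these prices also cover the bonus on most edges that were never sampled, which certifies that the optimum is large. Appendices A and B contain the proofs.

### 5.2 Regret Lower Bound

Call an algorithm *synchronized* if it has the following property. Whenever all users have the same context and each item context occurs at least $M$ times, it gives all users items with one common context.

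**Theorem 6 (Lower bound).** *Let $r$ be an integer with $1\le r\le d_2-1$ and $N\ge M2^r$. Put*

$$T_0=p^2d_2\max\{1,\sigma^2/B^2\},\qquad k_T=\lfloor\log_{32}(T/T_0)\rfloor,$$

*and suppose that $T\ge32T_0$. For every algorithm there is an instance satisfying Assumptions 1 and 2 on which*

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\sigma}{63}\sqrt{pM\Lambda(r)\,Tk_T}.$$

*For a synchronized algorithm, the same holds with $\kappa r$ in place of $\Lambda(r)$. The instances have deterministic context sequences and conditionally Gaussian noise satisfying (1). For $g=1$ the noises are independent.*

**Proof sketch.** Items are indexed by sign vectors in $\{\pm1\}^r$. Let $Y_c$ be the $g\times r$ matrix of signs assigned to cluster $c$. We give that cluster the noise covariance

$$\frac{\sigma^2}{2}\Big(I+\min\{Y_cY_c^\top/r,\ \kappa\}\Big),\tag{4}$$

where the minimum acts on eigenvalues.

For $\kappa=g$ nothing is truncated. The noise of user $i$ on an item with signs $s$ can then be written as $\frac{\sigma}{\sqrt2}(\epsilon_i+\langle\vartheta_c,s\rangle/\sqrt r)$, with standard Gaussian $\epsilon_i$ and $\vartheta_c$. This is a taste shock shared by the cluster, and it can be drawn before the matching is chosen.

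Under (4), every matching yields information $O(Mr/\Lambda(r))$ about each coordinate of the parameter. We then hide $k_T$ signs in each coordinate, at geometrically decreasing scales, and test them one scale at a time. Appendix C contains the proof.

**Corollary 7 (Minimax regret).** *Let $d_2\ge2$ and $\sqrt T\ge32Mp^3\max\{B^2/\sigma^2,\sigma^2/B^2\}$. The following hold up to numerical constants.*

1. *If $N\ge M2^{d_2-1}$, then*
$$\mathfrak R_T(g,\kappa)\asymp\sigma d_2\sqrt{d_1MT\log T\cdot\min\{\kappa,\,1+g/d_2\}}.$$
2. *If $g\ge d_2$, then $\mathfrak R_T(g,g)\asymp\sigma\sqrt{d_1d_2MgT\log T}$ for every $N\ge2M$.*

*The formulas with $g=\kappa=M$ also give the minimax regret under condition (1).*

*Proof.* The horizon condition gives $k_T\ge\log_{32}\sqrt T$, $\log(2MT)\le2\log T$, and $BMp\log T\le\sigma\sqrt{pMT\log T}$. For part 1, take $r=d_2-1$ and use $\Lambda(q)\le2\Lambda(r)$. For part 2, take $r=1$ and use $\Lambda(1)=g$ and $\Lambda(q)\le2g$. The last claim follows from Remark 3, because the hard instances satisfy (1). ∎

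**Which algorithms are synchronized.** C²UCB [14] and CombLinTS [20] are synchronized when ties are broken toward a single item context.

HybridRRD also admits a synchronized implementation. Its high-width rule can break ties in the same way. In the rounds concerned, its design objective is a sum of identical per-user functions, so some maximizer gives every user the same distribution over item contexts. Drawing one context for everybody is a valid Birkhoff representation of such a maximizer. For this implementation, the rate $\sigma Md_2\sqrt{d_1T}$ in [3, Appendix D] cannot be improved in the regime of part 1.

If the feasible actions are restricted to matchings that use a single item context, every algorithm is synchronized, and the optimal reward in our instances is unchanged. Theorem 4 therefore fails for general combinatorial constraints.

## 6 Limitations

We prove tightness only in the regimes of Corollary 7. For fewer items the upper bound can be loose, as [8] shows for $M=1$. We do not claim that the additive term is optimal. The guarantee is in expectation, whereas [3] gives a high-probability bound under stronger noise assumptions. The algorithm needs the clusters, $\kappa$ and $\sigma$, and it is not designed for practical speed.

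## 7 Conclusion

With many items and long horizons, dependence within a round multiplies the minimax regret of bilinear matching bandits by $\Theta(\sqrt{\min\{\kappa,1+g/d_2\}})$. Arbitrary correlation inside clusters of up to $d_2$ users thus costs only a constant factor, provided that the learner diversifies its matchings. Unknown cluster structure and intermediate numbers of items remain open.

# Appendix

## A Probes and the Certificate

### A.1 Standard facts

**(F1) Little Grothendieck inequality** (the dual form of the $\pi/2$ theorem [12]). For a matrix $X$ with columns $X_1,\dots,X_n$ there are $\beta_k\ge0$ with $X^\top X\preceq\operatorname{diag}(\beta_k)$ and

$$\sum_k\beta_k\le\frac\pi2\max_{s\in\{\pm1\}^n}\|Xs\|^2=\frac\pi2\Big(\sup_{\|v\|\le1}\sum_k|\langle v,X_k\rangle|\Big)^2.$$

**(F2) Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. For i.i.d. finitely supported random vectors $X_1,\dots,X_n$,

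$$\Big\|\sup_{\|v\|\le1}\sum_k|\langle v,X_k\rangle|\Big\|_{L^2}\le n\sup_{\|v\|\le1}\mathbb E|\langle v,X_1\rangle|+4\sqrt{n\,\mathbb E\|X_1\|^2}.$$

**(F3) Uniform convergence** [19, Theorem 8.3.23]. Let $\widehat Q$ be the empirical measure of $n$ independent draws from $Q$. If $\mathcal E$ has VC dimension at most $d\ge1$, then

$$\mathbb E\sup_{E\in\mathcal E}|\widehat Q(E)-Q(E)|\le C\sqrt{d/n}.$$

**(F4) Online gradient ascent** [21]. Consider $J$ affine functions with gradient norms at most $\ell$, on a compact convex set of diameter at most $\varrho$. Projected gradient ascent with step $\varrho/(\ell\sqrt J)$ has regret at most $\varrho\ell\sqrt J$, even if each function is chosen after seeing the current iterate.

### A.2 Proof of Lemma 5

If $G=0$, a matching that maximizes $R(\pi)$ suffices. Assume $G>0$, and put $\rho_e=|\langle m_e,u_e\rangle|$. Define a distribution on edges and, on its support, rescaled vectors:

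$$Q(e)=P_e\rho_e/G,\qquad \widetilde m_e=m_e\sqrt{G/\rho_e}.$$

On the support of $Q$,

$$Q(e)\,\widetilde m_e\widetilde m_e^\top=P_e\,m_em_e^\top,\qquad\langle\widetilde m_e,u_e\rangle^2=G\rho_e.\tag{5}$$

Let $n=C_0M$, where the integer $C_0$ is fixed in Step 2. Put

$$\beta=648M(C_0g+q),\qquad\tau_e=G\rho_e/\beta.$$

These quantities are deterministic. Draw $e_1,\dots,e_n$ independently from $Q$. We write $e\in c$ if the user of edge $e$ lies in cluster $c$.

**Step 1: most sampled edges are well conditioned.** Let

$$\chi_c=\sup_{\|v\|\le1}\sum_{k:\,e_k\in c}|\langle v,\widetilde m_{e_k}\rangle|.$$

Consider $X_k=\mathbb 1\{e_k\in c\}\widetilde m_{e_k}$. By (3) and (5), $\mathbb EX_kX_k^\top\preceq gI$ and $\mathbb E\|X_k\|^2\le gq$. Cauchy–Schwarz gives $\mathbb E|\langle v,X_k\rangle|\le\sqrt{gQ(c)}$ for $\|v\|\le1$. Hence (F2) yields

$$\mathbb E\chi_c^2\le\big(n\sqrt{gQ(c)}+4\sqrt{ngq}\big)^2\le17\big(n^2gQ(c)+ngq\big).$$

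Summing over the $M/g$ clusters gives $\sum_c\mathbb E\chi_c^2\le17nM(C_0g+q)$.

Apply (F1) separately to the sampled vectors of each cluster. This gives $\beta_1,\dots,\beta_n$ with

$$\mathbb E\sum_k\beta_k\le27nM(C_0g+q)=n\beta/24.$$

By Markov's inequality, with probability at least $2/3$ we have $\sum_k\beta_k\le n\beta/8$. On this event, the edge set $F=\{e_k:\beta_k\le\beta\}$ satisfies

$$\widehat Q(F)\ge7/8.\tag{6}$$

Restrict the matrix inequality in (F1) to the indices with $\beta_k\le\beta$. The Gram matrix of the retained vectors of a cluster then has norm at most $\beta$. Thus, for every sample,

$$\sum_{e\in F,\ e\in c}\widetilde m_e\widetilde m_e^\top\preceq\beta I\quad\text{for every cluster }c.\tag{7}$$

**Step 2: dual prices generalize.** Let $\mathcal E$ consist of the sets

$$E(\phi,\psi)=\{(i,j):\phi_i+\psi_j\ge R_{ij}+\xi\tau_{ij}\},$$

where $\phi\in\mathbb R^M$, and $\psi\in\mathbb R^N$ has at most $M$ nonzero entries. This class does not depend on the sample.

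Its VC dimension is less than $16M$. Indeed, $16M$ edges touch at most $16M$ items, so there are at most $(16\mathrm e)^M$ choices for the support of $\psi$ among those items. Given the support, membership of the edges is decided by $16M$ affine inequalities in at most $2M$ variables. These have at most $\sum_{l\le2M}\binom{16M}{l}\le(8\mathrm e)^{2M}$ patterns. The total is at most $(1024\,\mathrm e^3)^M<2^{16M}$.

By (F3) and Markov's inequality, a large enough numerical $C_0$ ensures that, with probability at least $2/3$,

$$\sup_{E\in\mathcal E}|\widehat Q(E)-Q(E)|\le1/8.\tag{8}$$

Both (6) and (8) hold with probability at least $1/3$. Fix such a sample.

**Step 3: one assignment problem.** Let $\pi$ maximize $w(\pi)$ for the scores $w_e=R_e+\xi\tau_e\mathbb 1\{e\in F\}$. Linear programming duality over $\mathcal M$ gives $\phi$ and $\psi\ge0$ with

$$\phi_i+\psi_j\ge w_{ij}\ \text{ for all }i,j,\qquad w(\pi)=\sum_i\phi_i+\sum_j\psi_j.$$

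By complementary slackness, $\psi$ vanishes on the items that $\pi$ does not use. So $E=E(\phi,\psi)$ belongs to $\mathcal E$. It contains $F$, and therefore $Q(E)\ge3/4$ by (6) and (8).

Since $P\in\mathcal M$, $\psi\ge0$, and $\phi_i+\psi_j\ge R_{ij}$ on every edge,

$$w(\pi)\ge\sum_{i,j}P_{ij}(\phi_i+\psi_j)\ge\langle R,P\rangle+\xi\sum_{e\in E}P_e\tau_e\ge\langle R,P\rangle+\frac{3\xi G^2}{4\beta}.\tag{9}$$

The last step uses $P_e\tau_e=Q(e)G^2/\beta$.

**Step 4: the nuclear norms cover the bonuses.** Fix a cluster $c$, and let $F_c$ be the set of its edges in $\pi\cap F$. If $F_c$ is empty, choose any $\alpha_c$. Otherwise give the user of $e\in F_c$ the weight $\alpha_e=\tau_e/\sum_{e'\in F_c}\tau_{e'}$, and give the other users weight zero.

Let $X$ have the column $\operatorname{sign}\langle m_e,u_e\rangle\cdot\widetilde m_e/\sqrt\beta$ for the user of each $e\in F_c$, and zero columns elsewhere. By (7), $\|X\|\le1$. By trace duality and (5),

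$$\|U_c\alpha_c^{1/2}\|_*\ge\langle X,U_c\alpha_c^{1/2}\rangle=\sum_{e\in F_c}\sqrt{\alpha_e\tau_e}=\Big(\sum_{e\in F_c}\tau_e\Big)^{1/2}.$$

Hence $R(\pi)+\xi\sum_c\|U_c\alpha_c^{1/2}\|_*^2\ge w(\pi)$. Together with (9), this proves the lemma with $C_1=864C_0$. ∎

### A.3 Properties of probes

**Lemma 8.** *Let $(\pi,W)$ be a probe and $Z=Z_\pi$.*

1. *For every $\Sigma$ allowed by Assumption 2, $\operatorname{tr}(\Sigma\,WZ^\top V^{-1}ZW)\le\omega$.*
2. *We have $H\preceq\frac{\omega}{2T}V+TML^2I$ and $\omega\le ML^2/\lambda$.*
3. *For a polar probe and any $\Gamma\succeq0$, $\operatorname{tr}(\Gamma H)\ge\sum_c\|\Gamma^{1/2}Z_c\alpha_c^{1/2}\|_*^2$.*

*Proof.* For a plain probe, part 1 follows from $\Sigma\preceq\kappa I$, and part 2 from $\operatorname{tr}H\le ML^2$.

For a polar probe, put $H_c=Z_cW_cZ_c^\top$. By construction,

$$V^{-1/2}Z_cW_c=\gamma_c\Phi_c\Omega_c^\top\alpha_c^{1/2},\qquad V^{-1/2}H_cV^{-1/2}=\gamma_c\Phi_cD_c\Phi_c^\top.$$

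In particular $\omega=\sum_c\gamma_c^2$.

The first identity gives $W_cZ_c^\top V^{-1}Z_cW_c\preceq\gamma_c^2\alpha_c$. Since $\Sigma$ is block diagonal, the trace in part 1 is at most $\sum_c\gamma_c^2\operatorname{tr}(\Sigma_c\alpha_c)\le\omega$.

For part 2, apply $\gamma_cs\le\gamma_c^2/(2T)+Ts^2/2$ to each singular value $s$. This gives

$$H_c\preceq\frac{\gamma_c^2}{2T}V+\frac T2Z_c\alpha_cZ_c^\top\preceq\frac{\gamma_c^2}{2T}V+\frac{TL^2}{2}I.$$

Also $\gamma_c^2\le g\|V^{-1/2}Z_c\alpha_c^{1/2}\|_F^2\le gL^2/\lambda$. Sum both bounds over the clusters.

For part 3, write

$$\Gamma^{1/2}Z_c\alpha_c^{1/2}=\big(\Gamma^{1/2}V^{1/2}\Phi_cD_c^{1/2}\big)\big(D_c^{1/2}\Omega_c^\top\big).$$

The squared nuclear norm of a product is at most the product of the squared Frobenius norms. Here that product equals $\operatorname{tr}(\Gamma H_c)$. ∎

### A.4 Construction of a certified list

Let $\mathcal N$ be the set of arrays $\nu=(\nu_{ij})$ of positive semidefinite matrices

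$$\nu_{ij}=\begin{pmatrix}P_{ij}&h_{ij}^\top\\h_{ij}&\Xi_{ij}\end{pmatrix}\in\mathbb R^{(p+1)\times(p+1)}$$

such that $P\in\mathcal M$ and all rows have a common sum

$$\sum_j\nu_{ij}=\begin{pmatrix}1&\bar\theta^\top\\\bar\theta&\Xi\end{pmatrix},\qquad\operatorname{tr}\Xi\le S^2.$$

This set is compact and convex. To each probe associate the affine function

$$f(\nu)=\sum_e\langle h_e,z_e\rangle-\langle\bar\theta,a(\pi)\rangle-\xi\big\{\operatorname{tr}(H\Xi)-2\theta_t^\top H\bar\theta+\theta_t^\top H\theta_t\big\}.$$

For $\|\theta\|\le S$ and a matching $\pi'$, the array $\nu_{ij}=\mathbb 1\{\pi'(i)=j\}\binom1\theta\binom1\theta^\top$ lies in $\mathcal N$. At this array, $f$ equals the bracket in (2).

**Lemma 9 (Response).** *For every $\nu\in\mathcal N$ there is a probe with $f(\nu)\le\Lambda_\star/(4\xi)$.*

*Proof.* Put $\Gamma=\Xi-\bar\theta\bar\theta^\top$ and $R_e=\langle\bar\theta,z_e\rangle$. Let $\delta_e=h_e/P_e-\bar\theta$ if $P_e>0$, and $\delta_e=0$ otherwise.

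Positive semidefiniteness gives $h_e=0$ when $P_e=0$, and $\Xi_e\succeq h_eh_e^\top/P_e$ otherwise. Also $\sum_jP_{ij}\delta_{ij}=0$. Summing over a row therefore gives

$$\sum_jP_{ij}\delta_{ij}\delta_{ij}^\top\preceq\Gamma.$$

In particular, every $\delta_e$ lies in the range of $\Gamma$.

Put $u_e=\Gamma^{1/2}z_e$. Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{u_{ij}:j\in[N]\}$, which has rank at most $q$. Put $m_{ij}=\Pi_i(\Gamma^\dagger)^{1/2}\delta_{ij}$. Then $\langle m_e,u_e\rangle=\langle\delta_e,z_e\rangle$ and $\sum_jP_{ij}m_{ij}m_{ij}^\top\preceq\Pi_i$, so (3) holds.

The braces in $f$ equal $\operatorname{tr}(\Gamma H)+\|\bar\theta-\theta_t\|_H^2$. With $G$ as in Lemma 5, every probe thus satisfies

$$f(\nu)\le\langle R,P\rangle+G-R(\pi)-\xi\operatorname{tr}(\Gamma H).$$

We claim that some probe has

$$R(\pi)+\xi\operatorname{tr}(\Gamma H)\ge\langle R,P\rangle+\xi G^2/\Lambda_\star.$$

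If $\Lambda(q)=g+q$, the claim follows from Lemma 5 and part 3 of Lemma 8.

If $\Lambda(q)=\kappa q$, take the plain probe whose matching maximizes the scores $R_e+\xi\|u_e\|^2/\kappa$. Its total score equals $R(\pi)+\xi\operatorname{tr}(\Gamma H)$ and is at least the score of $P$. The claim follows because $G^2\le Mq\sum_eP_e\|u_e\|^2$ by Cauchy–Schwarz.

In both cases $f(\nu)\le G-\xi G^2/\Lambda_\star\le\Lambda_\star/(4\xi)$. ∎

**Lemma 10 (Certificate).** *A certified list exists in every round.*

*Proof.* By part 2 of Lemma 8, the gradient norms of the functions $f$ have a common finite bound $\ell$. Let $\varrho$ bound the diameter of $\mathcal N$. Run gradient ascent on $\mathcal N$ for $J=\lceil(4\xi\varrho\ell/\Lambda_\star)^2\rceil$ steps, answering the iterate $\nu_k$ with the function $f_k$ from Lemma 9. By (F4),

$$\max_{\nu\in\mathcal N}\frac1J\sum_kf_k(\nu)\le\frac1J\sum_kf_k(\nu_k)+\frac{\varrho\ell}{\sqrt J}\le\frac{\Lambda_\star}{2\xi}.$$

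The $J$ responding probes form a certified list. ∎

## B Regret Upper Bound

### B.1 Cumulative prediction error

Put $\varepsilon_t=\theta_t-\theta^\star$, $\Psi_t=\|\varepsilon_t\|_{V_t}^2$ and $\omega_t=\operatorname{tr}(V_t^{-1}H_t)$. The algorithm ensures $\omega_t\le1$, with equality in high-width rounds.

**Lemma 11.** *We have $\|V_{T+1}\|\le4MT^3\lambda$ and $\sum_t\omega_t\le2K_T$. Moreover, for $0\le t\le T$,*

$$\mathbb E\Psi_{t+1}+\frac12\sum_{s\le t}\mathbb E\|\varepsilon_s\|_{H_s}^2\le A_T.$$

*Proof.* Lemma 8 gives, in every round,

$$\operatorname{tr}(\Sigma_tW_tZ_t^\top V_t^{-1}Z_tW_t)\le\omega_t,\qquad H_t\preceq\frac{V_t}{2T}+TML^2I.\tag{10}$$

In a high-width round this holds because rescaling divides the trace by $\omega^2$ and the increment by $\omega>1$.

Iterating the second bound gives

$$\|V_{T+1}\|\le\sqrt{\mathrm e}\,(\lambda+T^2ML^2)\le4MT^3\lambda.$$

Since $\omega_t\le1$, we have $\omega_t\le2\log(1+\omega_t)\le2\log(\det V_{t+1}/\det V_t)$. Summing gives $\sum_t\omega_t\le2K_T$.

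The update satisfies $V_{t+1}\varepsilon_{t+1}=V_t\varepsilon_t+Z_tW_t\eta_t$. The noise is centered given $\mathcal G_t$, and $V_{t+1}^{-1}\preceq V_t^{-1}$. So (10) gives

$$\mathbb E[\Psi_{t+1}\mid\mathcal G_t]\le\varepsilon_t^\top V_t(V_t+H_t)^{-1}V_t\varepsilon_t+\sigma^2\omega_t.$$

The matrix $X=V_t^{-1/2}H_tV_t^{-1/2}$ satisfies $0\preceq X\preceq I$, so $(I+X)^{-1}\preceq I-X/2$. Therefore

$$\mathbb E[\Psi_{t+1}\mid\mathcal G_t]\le\Psi_t-\tfrac12\|\varepsilon_t\|_{H_t}^2+\sigma^2\omega_t.$$

Take expectations, sum, and use $\Psi_1\le\lambda S^2=B^2/T$. ∎

### B.2 Proof of Theorem 4

There are at most $2K_T$ high-width rounds, and each costs at most $2BM$.

In every other round, condition on the history and the list, and apply (2) with $\theta=\theta^\star$ and an optimal $\pi'$. Summing over rounds and using Lemma 11,

$$\mathbb E\,\mathrm{Reg}(T)\le4BMK_T+2\xi A_T+\frac{\Lambda_\star T}{2\xi}=4BMK_T+2\sqrt{\Lambda_\star TA_T}.$$

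Finally, $\sqrt{\Lambda_\star TA_T}\le B\sqrt{\Lambda_\star}+\sigma\sqrt{2\Lambda_\star TK_T}$. The theorem follows from $\Lambda_\star\le2C_1M^2p$ and $K_T\le3p\log(2MT)$. ∎

### B.3 Number of solver calls

Choose units in which $S=L=1$. Then $\varrho\le4M$ and $\xi\le T\sqrt{\Lambda_\star}$. Lemmas 8 and 11 give $\|H\|\le3M^2T^2$ for every probe. Hence the number $J$ in Lemma 10 is at most $\mathrm{poly}(M,N,p,T)\,(1+\|\theta_t\|^2)$. By Lemma 11, $\mathbb E\|\theta_t\|^2\le2+2TA_T$.

Projection onto $\mathcal N$ is a semidefinite program. One trial of the construction in Appendix A.2 needs a semidefinite program for the $\beta_k$ and one assignment problem. Its outcome can be checked by comparing the two ends of (9), and it succeeds with probability at least $1/3$. This proves the claim in Section 4.

## C Regret Lower Bound

Write $\bar\Lambda=\Lambda(r)$ for a general algorithm and $\bar\Lambda=\kappa r$ for a synchronized one. Put

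$$\mathcal I=6Mr/\bar\Lambda\ge6M/\kappa\ge1.$$

### C.1 The noise

Give each item a fixed *type* $s\in\{\pm1\}^r$, using each type at least $M$ times. For a matching, let $Y\in\{\pm1\}^{M\times r}$ list the assigned types, and let $Y_c$ be the rows of cluster $c$.

Given $\mathcal G_t$, the noise is centered Gaussian with covariance $\sigma^2\Sigma(Y)$, which is block diagonal with blocks (4). Each block satisfies

$$\tfrac12I\preceq\Sigma_c\preceq\tfrac12(I+Y_cY_c^\top/r),\qquad\Sigma_c\preceq\tfrac{1+\kappa}{2}I\preceq\kappa I.$$

The diagonal entries of $Y_cY_c^\top/r$ equal one. Hence Assumption 2 and (1) hold. For $g=1$ we have $\Sigma(Y)=I$.

**Lemma 12 (Information per coordinate).** *Every diagonal entry of $Y^\top\Sigma(Y)^{-1}Y$ is at most $6Mr/\Lambda(r)$. If all rows of $Y$ are equal, every diagonal entry is at most $2M/\kappa$.*

*Proof.* The singular value decomposition of $Y_c$ gives

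$$Y_c^\top\Sigma_c^{-1}Y_c=\varphi(Y_c^\top Y_c),\qquad\varphi(x)=\frac{2x}{1+\min\{x/r,\kappa\}}.$$

For $x\ge0$ we have both $\varphi(x)\le2x$ and $\varphi(x)\le2r+2x/\kappa$. The diagonal entries of $Y_c^\top Y_c$ equal $g$. After summing over clusters, each diagonal entry is therefore at most

$$2M\min\Big\{1,\frac rg+\frac1\kappa\Big\}\le2M\Big(\frac{2r}{g+r}+\frac1\kappa\Big)\le\frac{6Mr}{\Lambda(r)}.$$

If all rows equal $s^\top$, then $Y_c^\top Y_c=gss^\top$. Since $\kappa\le g$, the diagonal entries of $\varphi(gss^\top)$ equal $\varphi(gr)/r=2g/(1+\kappa)$. Summing over clusters gives the second claim. ∎

### C.2 The instances

**Schedule.** In each row of the parameter matrix, choose $\lfloor(d_2-1)/r\rfloor$ disjoint *blocks* of $r$ entries from the first $d_2-1$ columns. The total number $m$ of blocks satisfies $p/4\le mr\le p$.

Time is divided into stages $k=1,\dots,k_T$. Within a stage, the blocks are visited in turn for $n=\lfloor T/(mk_T)\rfloor$ rounds each. Since $mk_T\le pT/T_0\le T$, we have $n\ge T/(2mk_T)$. Any remaining rounds have zero contexts.

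**Parameter.** Put $S_0=S/\sqrt p$. For each entry $\ell$ in a block and each stage $k$, choose a sign $\zeta_{\ell k}$, and set

$$\Theta_\ell=S_0\sum_{k=1}^{k_T}4^{-k}\zeta_{\ell k}.$$

The entries of the last column equal $S_0$, and all remaining entries are zero. Every entry has magnitude at most $S_0$, so $\|\Theta\|_F\le S$.

**Contexts.** Let $\Delta=\sigma/(4\sqrt{n\mathcal I})$. Consider stage $k$ and a block $\mathcal J$ in row $a$. Identify the entries of $\mathcal J$ with their columns and with the $r$ coordinates of a type. All users have context $L_x\mathbf e_a$. An item of type $s$ has context

$$y(s)=\frac{\Delta4^k}{L_xS_0}\sum_{\ell\in\mathcal J}s_\ell\Big(\mathbf e_\ell-\Big[\sum_{k'<k}4^{-k'}\zeta_{\ell k'}\Big]\mathbf e_{d_2}\Big).$$

For fixed $\zeta$ this sequence is deterministic. The contexts of stage $k$ depend only on the signs of earlier stages.

The sum over $\mathcal J$ has squared norm at most $r+r^2/9\le4r^2$. Using $\mathcal I\ge1$, $mr\le p$ and $k_T16^{k_T}\le32^{k_T}\le T/T_0$,

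$$\frac{\|y(s)\|^2}{L_y^2}\le\frac{4r^2p\,16^{k_T}\Delta^2}{B^2}\le\frac{\sigma^2rp^2\,k_T16^{k_T}}{2B^2T}\le\frac{\sigma^2rp^2}{2B^2T_0}\le1.$$

So Assumption 1 holds. Distinct types have distinct contexts, so a synchronized algorithm always produces a matrix $Y$ with equal rows. In both cases of the theorem, Lemma 12 bounds the relevant diagonal entries by $\mathcal I$.

### C.3 Proof of Theorem 6

**Cost of a wrong sign.** The last coordinate of $y(s)$ cancels the earlier stages. The mean reward of type $s$ in stage $k$ and block $\mathcal J$ is therefore

$$\Delta\sum_{\ell\in\mathcal J}s_\ell\sum_{k'\ge k}4^{k-k'}\zeta_{\ell k'}.\tag{11}$$

The inner sum has sign $\zeta_{\ell k}$ and magnitude at least $2/3$. The best type is available to all $M$ users. Each pair $(i,\ell)$ with $Y_{i\ell}\ne\zeta_{\ell k}$ thus contributes at least $4\Delta/3$ to the regret of the round.

**Each sign is hard to learn in its stage.** Fix $(\ell,k)$ and all other signs. Let $\mathbb P_\pm$ be the laws of the history through the end of stage $k$ when $\zeta_{\ell k}=\pm1$.

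Up to that time the contexts agree under both laws. The noise covariance is the same function of the matching. By (11), the mean reward vectors differ only while the block of $\ell$ is visited. In stage $k'\le k$ they differ by $2\Delta4^{k'-k}$ times column $\ell$ of $Y$.

The chain rule for relative entropy, the Gaussian formula and Lemma 12 give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\sum_{k'\le k}n\cdot\frac{4\Delta^216^{k'-k}\,\mathcal I}{2\sigma^2}\le\frac{16}{15}\cdot\frac18=\frac2{15}.$$

By Pinsker's inequality, the total variation distance is at most $1/\sqrt{15}<1/3$. Consequently, for every user $i$ and every round of stage $k$ spent on this block,

$$\tfrac12\,\mathbb P_+(Y_{i\ell}=-1)+\tfrac12\,\mathbb P_-(Y_{i\ell}=+1)\ge\tfrac13.$$

**Summation.** Average over uniformly random $\zeta$. There are $nmk_T$ active rounds, each with $Mr$ pairs $(i,\ell)$. The average regret is at least

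$$\frac{4\Delta}{9}Mr\,nmk_T=\frac\sigma9Mr\,mk_T\sqrt{\frac n{\mathcal I}}\ \ge\ \frac\sigma9\sqrt{\frac{M\,mr\,\bar\Lambda\,Tk_T}{12}}\ \ge\ \frac{\sigma}{63}\sqrt{pM\bar\Lambda\,Tk_T}.$$

The first inequality uses $n\ge T/(2mk_T)$, and the second uses $mr\ge p/4$. Some choice of $\zeta$ has at least the average regret, which proves both claims of Theorem 6. ∎
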